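\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsfonts,amssymb,amsmath,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{eg}{Example}

\newcommand{\w}{\omega}
\newcommand{\vb}{\vec{b}}
\newcommand{\vf}{\vec{f}}
\newcommand{\vg}{\vec{g}}
\newcommand{\vk}{\vec{k}}
\newcommand{\vm}{\vec{m}}
\newcommand{\vz}{\vec{z}}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\Ecut}{\widetilde{E}_r^{\mathrm{cut}}}
\newcommand{\mincut}{\mathrm{mincut}}

\begin{document}

\title{{\LARGE A Short Proof of the Small Field Size Bound\\ for Securing a Linear Network Code}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linear multicast code on a single-source acyclic network can be protected against a wiretapper of $r$ channels by precoding at the source, if its field is large enough. Guang, Lu and Fu proved that one field element per equivalence class of wiretap sets is enough, two sets being equivalent when they share a minimum cut. In this letter, we give a short, self-contained proof of their theorem. Its difficult part, the transitivity of the relation, follows from a single count, with no use of Menger's theorem, flows or matroids. As in their construction, the code to be protected is assumed to be given over the same field. An example with $r=1$ shows that this assumption cannot be dropped.
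\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{secure} linear network code (SLNC) of security-level $r$ delivers a message to every sink of a network, while an eavesdropper who reads any $r$ channels learns nothing about it. Cai and Yeung \cite{CY} obtained such codes by precoding an ordinary linear network code (LNC), over a field about as large as the number of wiretap sets. Guang, Lu and Fu \cite{GLF} replaced this number by a count of equivalence classes, which can be far smaller. Most of their proof is spent on showing that their relation is transitive. Guang and Yeung \cite{GY} later sharpened the bound for arbitrary collections of wiretap sets and gave an algorithm for computing it. Both \cite{GY} and the subsequent work \cite{GYF} take transitivity from \cite{GLF}.

In this letter, we prove the transitivity and the bound of \cite{GLF} directly from the definitions. Given two minimum cuts, we collect the channels at which paths first meet their union, and the channels at which paths last meet it. A channel of both kinds must belong to both cuts, and transitivity follows by counting. The bound then needs only elementary linear algebra. We close with an example which shows that the bound governs the precoding of a given LNC, and does not by itself guarantee that such an LNC exists.

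\section{The Field Size Bound for SLNCs}

\subsection{Related Works}

Let $G=(V,E)$ be a finite acyclic directed network with unit capacity channels, a single source $s$ and a nonempty set $T$ of sinks. Let $C_{\min}$ be the least of the minimum cut capacities between $s$ and a sink. Fix a rate $\w\geq 1$ and a security-level $r\geq 0$ with $n=\w+r\leq C_{\min}$.

A linear code of dimension $n$ over $\Fq$ assigns to each channel $e$ a column vector $\vf_e\in\Fq^n$, called its kernel, and $e$ carries $\vz\cdot\vf_e$ when the source sends the row vector $\vz$. A kernel leaving a node $v\neq s$ must be a linear combination of the kernels entering $v$. We call the code an LNC if the kernels entering each sink span $\Fq^n$. For $A\subseteq E$, write $\mL_A=\langle \vf_e: e\in A\rangle$.

An SLNC is a linear code whose input consists of a message $\vm\in\Fq^\w$ and an independent, uniformly distributed key $\vk\in\Fq^r$. Every sink must recover $\vm$, and the symbols on any set of at most $r$ channels must have the same distribution for all $\vm$. The construction of \cite{CY}, to which the bound of \cite{GLF} refers, is the following.

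\noindent\textbf{Construction:}

\noindent\textbf{Step 1:}\quad Take an $n$-dimensional LNC over $\Fq$.

\noindent\textbf{Step 2:}\quad Find an invertible matrix $Q=\big[\vb_1\ \cdots\ \vb_n\big]$ over $\Fq$ such that
\begin{equation}\label{secure}
\langle \vb_1,\ldots,\vb_\w\rangle\cap\mL_A=\{\mathbf{0}\}\qquad\text{whenever } |A|\leq r.
\end{equation}

\noindent\textbf{Step 3:}\quad Send $\vz=(\vm,\vk)\,Q^{-1}$ by means of the LNC.

Jaggi \textit{et al.} \cite{Jaggi} showed that the LNC of Step 1 exists whenever $q\geq|T|$. The bound of \cite{GLF} says how large $q$ has to be for Step 2 to be certain to succeed.

\subsection{Our Contributions}

By a path to a channel-set $A$ we mean a directed path from $s$ whose last channel is in $A$. A channel-set $C$ is a \textit{cut of $A$} if it meets every path to $A$.\footnote{This agrees with \cite{GLF}, where the channels of $A$ are redirected to a new node $t_A$. The paths from $s$ to $t_A$ correspond to the paths to $A$, stopped at their first channel in $A$.} In particular, $A$ is a cut of itself. A cut of least size is a \textit{minimum cut} of $A$, and its size is denoted by $\mincut(s,A)$. Following \cite{GLF}, put
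$$\Ecut=\{A\subseteq E:\ |A|=\mincut(s,A)=r\},$$
and for $A,A'\in\Ecut$ write $A\sim A'$ if some channel-set is a minimum cut of both.

\begin{thm}[{\cite[Theorem 3]{GLF}}]\label{thm_equiv}
The relation $\sim$ is an equivalence relation on $\Ecut$.
\end{thm}

Only transitivity needs an argument, and it rests on one lemma.

\begin{lemma}\label{lem}
Let $C$ and $D$ be minimum cuts of a channel-set $B$, each of size $r$. Then some set $X$ of at most $r$ channels meets every path from $s$ that meets $C\cup D$.
\end{lemma}

\begin{IEEEproof}
From each path from $s$ that meets $C\cup D$, take its first channel in $C\cup D$, and let $X$ be the set of these channels. From each path to $B$, take its last channel in $C\cup D$, and let $Y$ be the set of these. Then $Y$ is a cut of $B$, so $|Y|\geq r$.

Let $e\in X\cap Y$. Reach $e$ along a path on which it is first, and continue to $B$ along a path on which it is last. The resulting path to $B$ meets $C\cup D$ only in $e$. It must meet both $C$ and $D$, so $e\in C\cap D$. Hence
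\begin{equation}\label{count}
|X|+|Y|=|X\cup Y|+|X\cap Y|\leq|C\cup D|+|C\cap D|=2r,
\end{equation}
and $|X|\leq r$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm_equiv}]
Let $C$ be a minimum cut of $A$ and $A'$, and let $D$ be a minimum cut of $A'$ and $A''$. Apply Lemma \ref{lem} with $B=A'$. Every path to $A$ or to $A''$ meets $C\cup D$, and so meets $X$. Since $|X|\leq r$, the set $X$ is a minimum cut of both $A$ and $A''$.
\end{IEEEproof}

Let $N$ be the number of equivalence classes of $\Ecut$. We can now prove the main theorem.

\begin{thm}[{\cite[Theorem 6]{GLF}}]\label{thm_main}
Let $q\geq N$. For every LNC over $\Fq$ taken in Step 1, Step 2 can be carried out, and Step 3 gives an $\Fq$-valued SLNC of rate $\w$ and security-level $r$.
\end{thm}

\begin{IEEEproof}
First,
\begin{equation}\label{span}
\mL_A\subseteq\mL_C\qquad\text{for every cut $C$ of $A$.}
\end{equation}
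Indeed, a channel whose kernel is outside $\mL_C$ either leaves $s$ or is immediately preceded by another such channel. Tracing back, we find that it ends a path from $s$ which avoids $C$, so it is not in $A$.

Let $\mL_{A_1},\ldots,\mL_{A_\ell}$ be all the distinct $r$-dimensional subspaces spanned by kernels, with the sets chosen so that $|A_i|=r$. Since the kernels span $\Fq^n$, every $\mL_A$ with $|A|\leq r$ lies in one of them. By (\ref{span}), a cut of $A_i$ has at least $r$ channels, and if it has exactly $r$, its kernels span $\mL_{A_i}$. So the $A_i$ belong to $\Ecut$, and no two of them share a minimum cut. Therefore $\ell\leq N\leq q$.

For $j=1,\ldots,\w$ in turn, choose $\vb_j$ outside the $\ell$ subspaces $\mL_{A_i}+\langle\vb_1,\ldots,\vb_{j-1}\rangle$. This is possible because each has dimension at most $n-1$, so that together they contain at most $1+q(q^{n-1}-1)<q^n$ vectors. For every $i$, the vectors $\vb_1,\ldots,\vb_\w$ and $\vf_e$, $e\in A_i$, now form a basis of $\Fq^n$. This gives (\ref{secure}), and any extension of $\vb_1,\ldots,\vb_\w$ to a basis gives $Q$.

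In Step 3, each sink recovers $\vz$ and hence $\vm$. For a fixed $\vm=(m_1,\ldots,m_\w)$, the vector $\vz$ is uniform on the solutions of $\vz\cdot\vb_j=m_j$, $1\leq j\leq\w$. By the basis property, $(\vz\cdot\vf_e: e\in A_i)$ is then uniform on $\Fq^r$, whatever $\vm$ is. The symbols on any set of at most $r$ channels are a fixed linear function of one of these tuples, so their distribution does not depend on $\vm$ either.
\end{IEEEproof}

In particular, by \cite{Jaggi}, an SLNC exists over every field of size $q\geq\max\{N,|T|\}$.

We now compare this proof with the earlier ones. To prove transitivity, \cite{GLF} takes $r$ edge-disjoint paths from Menger's theorem, aligns both cuts with them, and selects the earlier cut channel on each path. An iterated rerouting shows that the selected set is a cut of $A'$, and a further rerouting shows that it is a cut of $A$ and $A''$. Our set $X$ is a cut of all three by its definition, so only its size has to be checked. Moreover, \cite{GY,GYF} go on to produce a cut common to a whole equivalence class. The proof of Theorem \ref{thm_main} needs no such cut, since it starts from the subspaces that occur and finds pairwise inequivalent sets spanning them.

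The ingredients have a history. That full-rank sets with a common minimum cut span the same subspace is observed in \cite{GLF}, and the greedy choice of the $\vb_j$ is from \cite{CY}. The sets $X$ and $Y$ correspond to the meet and join in the cut lattices of Escalante and Gallai \cite{Esc,EG}, and we claim no novelty for the statement of Lemma \ref{lem}. The closest treatment we know is Jo\'o's account of Escalante's theorem \cite[Proposition 3.3 and Theorem 3.4]{Joo}. It describes the meet by first vertices, but bounds its size by means of Menger's disjoint paths. The count (\ref{count}) takes the place of that theorem. It is a path version of the classical uncrossing of minimum cuts. Applying the usual version here would require subdividing channels, converting cuts to node-sets and back, and verifying the submodular inequality for node-sets. None of these steps is needed above.

Finally, the wording of \cite[Theorem 6]{GLF} does not repeat that the LNC of Step 1 must be available over $\Fq$, although the construction there begins with one. In \cite{GY} this is ensured by assuming $q\geq|T|$. The example below, which plays no part in the proof, shows that the theorem becomes false if the requirement is simply removed. It adapts the field size argument of Gopi, Guruswami and Yekhanin for maximally recoverable codes \cite[Section 3.1]{GGY}.

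\begin{eg}
Let $s$ have one channel to each of six nodes $w_1,w_2,w_3,u_1,u_2,u_3$, and let each $w_j$ have one channel to each $u_i$. Each $u_i$ has one channel to each node of its own group $v_{i,1},\ldots,v_{i,16}$. For every choice of six nodes $v_{i,j}$ in which all three groups are represented, there is a sink with one channel from each chosen node. One chosen node of each group can be reached through the channel $(s,u_i)$, and the other three through $w_1,w_2,w_3$, along edge-disjoint paths. Hence $C_{\min}=6$.

Take $\w=5$ and $r=1$. Every channel has a one-element cut among the $6$ channels leaving $s$ and the $48$ channels $(u_i,v_{i,j})$. Thus $N\leq54$. We show that nevertheless there is no SLNC over $\mathbb{F}_{59}$.

Suppose that there is one. The six kernels entering a sink span a space which contains the five coordinate vectors of the message. If this space had dimension five, some channel would carry a nonzero linear function of the message alone. So these six kernels are independent. Writing $\vg_{i,j}$ for the kernel of $(u_i,v_{i,j})$, we obtain:
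\begin{equation}\label{indep}
\text{any six of the $\vg_{i,j}$ that represent all three groups are independent.}
\end{equation}
The six kernels leaving $s$ are therefore independent too. Those of the channels $(s,w_j)$ span a $3$-dimensional space $W$, and the vectors of group $i$ lie in a $4$-dimensional space $V_i\supset W$. By (\ref{indep}), any four vectors of group $i$ form a basis of $V_i$. Also no $\vg_{i,j}$ lies in $W$, since it would then depend on four vectors of another group.

Regard $W$ as a projective plane, with $59^2+59+1=3541$ lines and $60$ lines through each point. The span of two vectors of group $i$ meets $W$ in exactly one point. Different pairs in the group give different points, because their spans meet only in zero or in the multiples of a shared $\vg_{i,j}$. So group $i$ gives a set $S_i$ of $\binom{16}{2}=120$ points. By (\ref{indep}), three points taken one from each $S_i$ are independent. Hence no line meets all of $S_1,S_2,S_3$.

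On the other hand, let $h_\lambda$ be the number of points of $S_i$ on the line $\lambda$. Then $\sum_\lambda h_\lambda=120\cdot60$ and $\sum_\lambda h_\lambda(h_\lambda-1)=120\cdot119$. By the Cauchy--Schwarz inequality, the number of lines meeting $S_i$ is at least
$$\frac{(\sum_\lambda h_\lambda)^2}{\sum_\lambda h_\lambda^2}=\frac{(120\cdot60)^2}{120\cdot179}>2400>\frac23\cdot3541.$$
Each $S_i$ is thus missed by fewer than a third of the lines, so some line meets all three, a contradiction.
\end{eg}

\begin{thebibliography}{9}

\bibitem{CY}
N. Cai and R. W. Yeung, ``Secure network coding on a wiretap network,'' \textit{IEEE Trans. Inf. Theory}, vol. 57, no. 1, pp. 424--435, 2011.

\bibitem{GLF}
X. Guang, J. Lu, and F.-W. Fu, ``Small field size for secure network coding,'' arXiv:1412.6266, 2014.

\bibitem{GY}
X. Guang and R. W. Yeung, ``Alphabet size reduction for secure network coding: A graph theoretic approach,'' arXiv:1611.09104, 2016.

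\bibitem{GYF}
X. Guang, R. W. Yeung, and F.-W. Fu, ``Local-encoding-preserving secure network coding---Part I: Fixed security level,'' arXiv:1811.02388, 2018.

\bibitem{Jaggi}
S. Jaggi, P. Sanders, P. A. Chou, M. Effros, S. Egner, K. Jain, and L. M. G. M. Tolhuizen, ``Polynomial time algorithms for multicast network code construction,'' \textit{IEEE Trans. Inf. Theory}, vol. 51, no. 6, pp. 1973--1982, 2005.

\bibitem{Esc}
F. Escalante, ``Schnittverb\"ande in Graphen,'' \textit{Abh. Math. Sem. Univ. Hamburg}, vol. 38, pp. 199--220, 1972.

\bibitem{EG}
F. Escalante and T. Gallai, ``Note \"uber Kantenschnittverb\"ande in Graphen,'' \textit{Acta Math. Acad. Sci. Hungar.}, vol. 25, pp. 93--98, 1974.

\bibitem{Joo}
A. Jo\'o, ``The complete lattice of Erd\H{o}s--Menger separations,'' arXiv:1904.06244, 2019.

\bibitem{GGY}
S. Gopi, V. Guruswami, and S. Yekhanin, ``Maximally recoverable LRCs: A field size lower bound and constructions for few heavy parities,'' arXiv:1710.10322, 2017.

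\end{thebibliography}

\end{document}
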